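# A Semidefinite Dual for Channel Capacity With State Information and Its Exact Worst-Case Gap

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider finite memoryless channels, without input cost, whose i.i.d. state is known to the encoder either causally (Shannon) or noncausally (Gelfand–Pinsker). In each case we give a semidefinite program of polynomial size that bounds the capacity from above. For $k$ input letters, the bound exceeds the capacity by at most the factor $\rho_k=2(k-1)^2/(k\eta_k^2)$, where $\eta_k$ is the expected maximum of $k$ independent standard Gaussians. This factor does not depend on the number of states or outputs, and it equals $\pi$ for binary inputs. The proof converts a solution of the program into a dirty paper scheme.**

**For every $k\ge2$, the worst-case gap of the program is exactly $\rho_k$. Assuming the Unique Games Conjecture, approximating either capacity within any smaller constant factor is NP-hard. Without the conjecture, NP-hardness holds below $\pi/2$ for binary inputs, and below $(1/4-o(1))\rho_k$ for large $k$. We also show that the noncausal capacity is at most $2\sqrt{\rho_k}$ times the square root of the causal capacity, in nats.**

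***Index Terms*—Approximation algorithms, channel capacity, dirty paper coding, duality, semidefinite programming, state information.**

## I. Introduction

### A. Overview

Shannon showed in [24] that an encoder that sees the current state of a channel faces an ordinary memoryless channel, whose input letters are the maps from states to inputs. Gelfand and Pinsker [13] found the capacity when the whole state sequence is seen in advance. Both formulas are single-letter, but neither comes with an efficient method of evaluation. With $k$ inputs and $N$ states there are $k^N$ such maps, called strategies, and the Blahut–Arimoto algorithm of [10] works on that alphabet.

For channels without state, Chiang and Boyd [7] showed that the Lagrange dual of the capacity problem is a geometric program of the size of the channel matrix. Each of its feasible points proves a converse. They also treated rate distortion with state information, using exponentially many strategies (see also [25]), and noted that their derivation does not readily carry over to channel capacity with state information. We take up that remaining case. How close to capacity can an efficiently computable converse be guaranteed to come?

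The answer is given by one constant for each input alphabet size $k\ge 2$. For independent standard Gaussians $Z_1,\dots,Z_k$, put

$$\eta_k=\mathbf E\max_{j\le k}Z_j,\qquad \lambda_k=\frac{\sqrt k\,\eta_k}{k-1},\qquad \rho_k=\frac{2}{\lambda_k^2}. \tag{1}$$

Thus $\rho_2=\pi$, $\rho_3=32\pi/27$, $\rho_4\approx4.25$, and $\rho_k\sim k/\log k$.

In Sections II and III, we associate with each of the two capacities $C$ a semidefinite program whose value $\Theta$ satisfies

$$\frac{2}{\rho_k}(\Theta-1)\;\le\; C\;\le\;2\log\Theta . \tag{2}$$

In particular, $C\le 2\log\Theta\le\rho_kC$, however many states and outputs there are and however small $C$ is. Section III-C derives from (2) a general limit on the benefit of seeing the state in advance. Section IV shows that $\rho_k$ is the exact worst-case gap of the program. It also shows that, under the Unique Games Conjecture [16] and $\mathrm P\ne\mathrm{NP}$, no polynomial-time algorithm guarantees a smaller constant factor.

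We know of no earlier polynomial-time algorithm that approximates either capacity within a factor depending only on $k$. Among related results, Bruno and Vaccaro proved NP-hardness for the information bottleneck, the privacy funnel, and Wyner's common information, with additive gaps that shrink with the alphabet size [4], [5]. Barman and Fawzi [2] found the approximation threshold for the success probability of one-shot coding without state.

Several of our tools have a history. Gaussian rounding of semidefinite programs goes back to [12], [14], [21]. The order $k/\log k$ is familiar from constraint satisfaction [17], [20]. The numbers $\rho_2/2$ and $\rho_3/2$ are the constants of the little Grothendieck problem [3], [21] and of kernel clustering with three clusters [18]. Our auxiliary variable has the form introduced by Costa [8], and our input rule uses exponential clocks, as in [6]. The hardness proofs build on the long code method of [17], [18], the game of Khot and Vishnoi [19], and a theorem of Briët, Regev, and Saket [3].

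Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $e_x$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\Phi$ for the standard Gaussian distribution function. The symbol $\succeq$ is the semidefinite order. An algorithm *approximates $C$ within a factor $r$* if it returns a number in $[C,rC]$. Channels are given to algorithms as tables of rational numbers.

### B. Semidefinite Programming

Consider an optimization over vectors of unrestricted dimension, in which the objective and the constraints are linear in the inner products. It is a linear optimization over the Gram matrix $G\succeq0$, that is, a semidefinite program.

We use two standard facts about programs with linear equality constraints and a bounded feasible set. If some feasible $G$ is positive definite, then the Lagrange dual has the same value and attains it. If the data are rational, and such a $G$ and a bound on the feasible set are given, then the value can be computed to additive error $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$ [15].

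## II. A Dual of Channel Capacity With State Information

### A. The Channel Capacity Problem With State Information

The state $S$ takes $N$ values, with probabilities $p_s>0$. The input $X$ takes $k$ values, the output $Y$ takes $M$ values, and the channel law is $W(y|x,s)$. State information at the decoder can be made part of $Y$, so the two-sided model of [9] is included.

The noncausal capacity is

$$C_{\rm nc}=\max_{P(u,x|s)}\ \bigl[I(U;Y)-I(U;S)\bigr], \tag{3}$$

where $U-(X,S)-Y$ is a Markov chain. The causal capacity $C_{\rm c}$ is the same maximum with $U$ independent of $S$. In both cases the maximum is attained with $U$ finite and $X=f(U,S)$ deterministic [11, Ch. 7].

An auxiliary variable in $\mathbf R^d$ also gives a lower bound on capacity, as one sees by quantizing it more and more finely. For any conditional distribution or density $Q(u|y)$, nonnegativity of divergence gives

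$$I(U;Y)-I(U;S)=\mathbf E\log\frac{P(U|Y)}{P(U|S)}\ \ge\ \mathbf E\log\frac{Q(U|Y)}{P(U|S)}. \tag{4}$$

### B. Semidefinite Programming Dual

Let $\Theta_{\rm nc}$ be the value of the following program, whose variables are vectors $\psi_{sx}$ and $\phi_y$:

$$\begin{array}{ll}
\text{maximize}&\sum_{s,x,y}p_sW(y|x,s)\langle\psi_{sx},\phi_y\rangle\\[2pt]
\text{subject to}&\|\phi_y\|^2=1\quad\text{for all }y,\\
&\sum_x\|\psi_{sx}\|^2=1\quad\text{for all }s,\\
&\langle\psi_{sx},\psi_{sx'}\rangle=0\quad\text{for all }s\text{ and }x\ne x'.
\end{array} \tag{5}$$

Its Gram matrix has order $M+kN$. Each sum $\psi_s=\sum_x\psi_{sx}$ is a unit vector. Let $\Theta_{\rm c}$ be the value of (5) under the further constraint that $\psi_s$ does not depend on $s$. This constraint reads $\langle\psi_s,\psi_{s'}\rangle=1$, so it too is linear in the Gram matrix.

A statement about $(C,\Theta)$ without subscripts applies to both $(C_{\rm nc},\Theta_{\rm nc})$ and $(C_{\rm c},\Theta_{\rm c})$.

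*Proposition 1:* We have $C\le2\log\Theta$. Moreover, let $A$ be the $kN\times M$ matrix with entries $p_sW(y|x,s)$. Then $\Theta_{\rm nc}^2$ is the value of the dual program

$$\begin{array}{ll}
\text{minimize}&\sum_yz_y\\[2pt]
\text{subject to}&\begin{bmatrix}\operatorname{diag}(z)&-A^T\\-A&\Lambda_1\oplus\dots\oplus\Lambda_N\end{bmatrix}\succeq0,\\[8pt]
&(\Lambda_s)_{xx}=t_s\ \text{ for all }s,x,\qquad\sum_st_s=1,
\end{array} \tag{6}$$

whose variables are $z$, $t$, and symmetric $k\times k$ matrices $\Lambda_s$.

*Proof:* Take an optimal finite $U$ with $X=f(U,S)$. Define vectors with coordinates indexed by $u$:

$$\psi_{sx}(u)=\sqrt{P(u|s)}\,\mathbb 1\{f(u,s)=x\},\qquad \phi_y(u)=\sqrt{P(u|y)}.$$

For an output of probability zero, let $\phi_y$ be any unit vector. These vectors are feasible in (5). If $U$ is independent of $S$, then $\psi_s$ does not depend on $s$. By Jensen's inequality,

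$$C=2\,\mathbf E\log\sqrt{\frac{P(U|Y)}{P(U|S)}}
\le2\log\sum_{s,u,y}p_sW(y|f(u,s),s)\sqrt{P(u|s)P(u|y)} .$$

The last sum is the objective of (5), so $C\le 2\log\Theta$.

Next, double the objective of (5). Attach multipliers $z_y$, $t_s$, and $(\Lambda_s)_{xx'}$ to the three groups of constraints. The Lagrangian is

$$\sum_yz_y+\sum_st_s-\operatorname{tr}(KG),$$

where $K$ is the block matrix in (6). The diagonal Gram matrix with entries $1$ and $1/k$ is feasible and positive definite. Hence $2\Theta_{\rm nc}$ is the minimum of $\sum z_y+\sum t_s$ subject to $K\succeq0$.

Both sums are positive, because $A\neq0$. For $c>0$, the substitution $(z,\Lambda)\mapsto(cz,\Lambda/c)$ preserves $K\succeq0$. Minimizing over $c$ shows that $\Theta_{\rm nc}^2$ is the minimum of $(\sum z_y)(\sum t_s)$. The same substitution lets us normalize $\sum t_s=1$. □

### C. Bounding From the Dual

Every feasible point of (6) certifies $C_{\rm nc}\le\log\sum_yz_y$, and checking it involves no auxiliary variable. One choice gives an eigenvalue bound.

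*Corollary 1:* Let $k=2$. Write the two output distributions in state $s$ as column vectors $w_s\pm v_s$. For any positive output distribution $q$ and any $\theta_s\in(0,1)$, the capacity $C_{\rm nc}$ is at most the logarithm of the largest eigenvalue of

$$\operatorname{diag}(q)^{-1/2}\left[\sum_sp_s\left(\frac{w_sw_s^T}{\theta_s}+\frac{v_sv_s^T}{1-\theta_s}\right)\right]\operatorname{diag}(q)^{-1/2}.$$

*Proof:* Give $\Lambda_s$ diagonal entries $p_s$ and off-diagonal entries $p_s(2\theta_s-1)$. By a Schur complement, the matrix constraint in (6) says that $\operatorname{diag}(z)$ dominates the bracketed matrix. Take $z$ proportional to $q$. □

As an example, consider a binary memory cell that works with probability $\varepsilon$ and is otherwise stuck at a uniformly random value. Here $C_{\rm nc}=\varepsilon\log2$ [11]. In (5), a stuck state contributes at most $p_s$ and the working state at most $\sqrt2\,p_s$. Orthonormal $\phi_0,\phi_1$ attain these values. The resulting bound $2\log(1+(\sqrt2-1)\varepsilon)$ is within 20 percent of capacity for every $\varepsilon$.

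When there is only one state, $2\log\Theta$ is Arimoto's capacity of order 2 [1].

## III. Achievability From the Dual

The vectors in the proof of Proposition 1 are square roots of probability distributions. A general solution of (5) need not have this form. We now build a coding scheme from an arbitrary solution. Throughout, $\lambda=\lambda_k$.

### A. A Gaussian Selection Rule

For $y>0$, let $g(y)$ be the conditional mean of a standard Gaussian on its upper tail of probability $e^{-y}$, and let $g(0)=0$. For an exponential random variable $T$ of mean 1, define

$$\mu(b)=\mathbf E\,g(bT),\qquad b\ge0 .$$

*Lemma 1:* The function $\mu^2$ is a convex increasing bijection of $[0,\infty)$ onto itself.

The proof is in the Appendix.

*Lemma 2:* Let $\psi_1,\dots,\psi_k\in\mathbf R^d$, $d\ge k$, be orthogonal vectors whose sum $\psi$ is a unit vector. There are jointly distributed $U\sim\mathcal N(\lambda\psi,I)$ and $X\in\{1,\dots,k\}$ such that

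$$\mathbf E\bigl[U\,\mathbb 1\{X=x\}\bigr]=\lambda\psi_x\qquad\text{for every }x. \tag{7}$$

*Proof:* After a rotation, $\psi_x=\sqrt{a_x}\,e_x$ for a probability vector $a$. The coordinates of $U$ beyond the $k$th have mean zero and can be drawn independently of everything else. So we may assume $d=k$.

Let $b$ be any probability vector, and let $Z\sim\mathcal N(0,I_k)$. The variables $E_j=-\log\Phi(Z_j)$ are independent exponentials of mean 1. Put

$$T=\min_jE_j/b_j,\qquad X=\arg\min_jE_j/b_j,$$

with $E_j/0=\infty$. Then $T$ is exponential of mean 1 and independent of $X$.

Given $X=x$ and $T=t$, each $E_j$ with $j\ne x$ has its original law conditioned on $E_j>b_jt$. This condition places $-Z_j$ in its upper tail of probability $e^{-b_jt}$. Therefore, whenever $b_x>0$,

$$\mathbf E[Z_j\mid X=x]=-\mu(b_j),\qquad j\ne x. \tag{8}$$

For uniform $b$, the rule is $X=\arg\max_jZ_j$. Then (8) gives

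$$0=\mathbf E\sum_jZ_j=\eta_k-(k-1)\mu(1/k),$$

and hence $\mu(1/k)^2=\lambda^2/k$.

Let $\beta$ be the inverse function of $\mu^2$. It is concave by Lemma 1, so

$$\sum_j\beta(\lambda^2a_j)\le k\,\beta(\lambda^2/k)=1 .$$

We may therefore choose the probability vector $b$ so that $\mu(b_j)\ge\lambda\sqrt{a_j}$ for all $j$. Choose $r_j\in[0,1]$ with $r_j\mu(b_j)=\lambda\sqrt{a_j}$. With an independent $Z'\sim\mathcal N(0,I_k)$, set

$$U_j=\lambda\sqrt{a_j}+r_jZ_j+\sqrt{1-r_j^2}\,Z_j' .$$

Then $U\sim\mathcal N(\lambda\psi,I)$. By (8), $\mathbf E[U_j\mathbb 1\{X=x\}]=0$ for $j\ne x$. Summing over $x$ gives $\mathbf E[U_j\mathbb 1\{X=j\}]=\mathbf EU_j=\lambda\sqrt{a_j}$. This proves (7). □

### B. A Dirty Paper Scheme

*Proposition 2:* We have $C\ge\lambda^2(\Theta-1)$. Thus (2) holds, and the dual program (6) has the following properties.

- *Weak duality.* Every feasible point satisfies $C_{\rm nc}\le\log\sum_yz_y$.
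- *Strong duality up to $\rho_k$.* Every optimal point satisfies $\log\sum_yz_y\le\rho_kC_{\rm nc}$.

*Proof:* Take optimal vectors in $\mathbf R^d$, $d\ge k$. Given $S=s$, draw $(U,X)$ from Lemma 2, applied to $\psi_{s1},\dots,\psi_{sk}$. Then

$$U=\lambda\psi_S+V,$$

where $V\sim\mathcal N(0,I)$ is independent of $S$. In the causal program $\psi_S$ is constant, so $U$ is itself independent of $S$.

Since $U-(X,S)-Y$ is a Markov chain, (7) gives

$$\mathbf E\langle U,\phi_Y\rangle=\sum_{s,x,y}p_sW(y|x,s)\langle\lambda\psi_{sx},\phi_y\rangle=\lambda\Theta. \tag{9}$$

Apply (4) with $Q(\cdot|y)=\mathcal N(\lambda\phi_y,I)$. Because $\psi_s$ and $\phi_y$ are unit vectors,

$$\begin{aligned}
C&\ge\tfrac12\mathbf E\|U-\lambda\psi_S\|^2-\tfrac12\mathbf E\|U-\lambda\phi_Y\|^2\\
&=\lambda\,\mathbf E\langle U,\phi_Y\rangle-\lambda\,\mathbf E\langle U,\psi_S\rangle=\lambda^2(\Theta-1).
\end{aligned}$$

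The other claims follow from Proposition 1 and $\log\Theta\le\Theta-1$. □

In Costa's scheme for the Gaussian channel [8], the auxiliary variable is a multiple of the state plus independent Gaussian noise. Proposition 2 shows that the same form achieves at least a fraction $1/\rho_k$ of the capacity of every finite channel with state, once states and outputs are suitably placed on a sphere. Program (5) finds the placement.

### C. Consequences

*Corollary 2:* Each of $C_{\rm c}$ and $C_{\rm nc}$ can be approximated within a factor $\rho_k+\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.

*Proof:* If $W(\cdot|x,s)$ never depends on $x$, both capacities are zero. Otherwise, use with equal probability two strategies that differ in only one state. Pinsker's inequality gives

$$C_{\rm nc}\ge C_{\rm c}\ge\tfrac18\max_{s,x,x'}p_s^2\,\|W(\cdot|x,s)-W(\cdot|x',s)\|_1^2 . \tag{10}$$

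The right side is a positive rational of polynomial length. It therefore suffices to compute polynomially many digits of $\Theta$.

All feasible Gram entries lie in $[-1,1]$, and we have already given a positive definite feasible point for $\Theta_{\rm nc}$. For $\Theta_{\rm c}$, introduce the common sum $\psi$ as a variable and eliminate $\psi_{sk}=\psi-\sum_{x<k}\psi_{sx}$. In the space of functions of a uniformly random strategy $f$, take $\psi=1$ and $\psi_{sx}=\mathbb 1\{f(s)=x\}$. Take the $\phi_y$ orthonormal and orthogonal to that space. The Gram matrix of the remaining variables is feasible, rational, and positive definite, so Section I-B applies. □

*Corollary 3:* For every channel with $k$ inputs,

$$C_{\rm c}\le C_{\rm nc}\le2\log\left(1+\sqrt{\rho_kC_{\rm c}}\right)\le 2\sqrt{\rho_kC_{\rm c}} .$$

*Proof:* Use the noncausal scheme of Proposition 2, but take $V$ as the auxiliary variable. It is independent of $S$, and by (9),

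$$\mathbf E\langle V,\phi_Y\rangle=\lambda\Theta_{\rm nc}-\lambda\,\mathbf E\langle\psi_S,\phi_Y\rangle\ge t,\qquad t=\lambda(\Theta_{\rm nc}-1)\ge0.$$

Now (4), with $Q(\cdot|y)=\mathcal N(t\phi_y,I)$, gives $C_{\rm c}\ge t^2/2=(\Theta_{\rm nc}-1)^2/\rho_k$. Combine this with $C_{\rm nc}\le2\log\Theta_{\rm nc}$. □

The exponent $1/2$ cannot be improved. For the memory cell of Section II-C, $C_{\rm nc}=\varepsilon\log2$, while the causal encoder faces a binary symmetric channel with $C_{\rm c}\sim\varepsilon^2/2$.

## IV. Optimality of the Factor

A *unique game* with $n$ labels is a distribution on triples $(v,w,\sigma)$, where $v$ is a left vertex, $w$ is a right vertex, and $\sigma$ is a permutation of $\{1,\dots,n\}$. Its *value* is the maximum, over labelings $\ell$ of the vertices, of the probability that $\ell(w)=\sigma(\ell(v))$. The Unique Games Conjecture [16] states that for each $\varepsilon>0$ there is an $n$ for which it is NP-hard to distinguish value at least $1-\varepsilon$ from value at most $\varepsilon$.

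*Proposition 3:* Fix $k\ge2$. The following statements hold for both the causal and the noncausal capacity of channels with $k$ inputs.

(a) The supremum of $2\log\Theta/C$ over channels with $C>0$ equals $\rho_k$.

(b) Assuming the Unique Games Conjecture, it is NP-hard to approximate $C$ within any constant factor $r<\rho_k$.

(c) It is NP-hard to approximate $C$ within any constant factor $r<\nu_k$, where

$$\nu_k=\frac{l}{(\mathbf E\max_{j\le l}|Z_j|)^2},\qquad l=\lfloor k/2\rfloor .$$

Here $\nu_2=\pi/2$ and $\nu_k\sim\rho_k/4$.

We first reduce the noncausal case to the causal one. We then construct a channel from a game, and prove the three parts in turn. Below, $\tau\in(0,1/4)$ is a small rational constant. Constants hidden in $O(\cdot)$ depend at most on $k$.

### A. Erasures Remove the Benefit of Lookahead

Let $W_\zeta$ be the channel that delivers the output of $W$ with probability $\zeta$ and a new erasure symbol otherwise.

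*Lemma 3:* Suppose $C_{\rm c}(W)>0$. For all sufficiently small $\zeta>0$,

$$\zeta C_{\rm c}(W)=C_{\rm c}(W_\zeta)\le C_{\rm nc}(W_\zeta)\le(1+\tau)\,\zeta C_{\rm c}(W).$$

For rational data, such a $\zeta$ can be found in polynomial time.

*Proof:* Erasure multiplies $I(U;Y)$ by $\zeta$, which proves the equality. Take an optimal noncausal pair $(U,f)$ for $W_\zeta$, and let $Y$ be the output before erasure. The rate is nonnegative, so $I(U;S)\le\zeta\log M$. By Pinsker's inequality, the law of $(U,S)$ is within total variation $\Delta=\sqrt{(\zeta\log M)/2}$ of the product of its marginals. Assume $\Delta\le1/2$.

Using that product law with the same $f$ gives a causal scheme. Two distributions on $M$ letters at total variation distance $t$ have entropies differing by at most $t\log M+H_0(t)$, where $H_0$ is the binary entropy. This follows from Fano's inequality applied to an optimal coupling. Apply this bound to $H(Y)$ and to each $H(Y|U=u)$, and use concavity in $t$. We obtain

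$$C_{\rm nc}(W_\zeta)\le\zeta I(U;Y)\le\zeta\bigl(C_{\rm c}(W)+2\Delta\log M+2H_0(\Delta)\bigr).$$

By (10), a $\zeta$ of polynomial bit length makes $2\Delta\log M+2H_0(\Delta)\le\tau C_{\rm c}(W)$. □

### B. The Channel of a Unique Game

The state is a pair $(w,\omega)$. Here $w$ has its marginal law in the game, and $\omega$ is independent of $w$ and uniform on $\{1,\dots,k\}^n$. The outputs are the pairs $(v,i)$, with $i$ a label, and one more symbol $\perp$. Set

$$W\bigl((v,i)\,\big|\,x,(w,\omega)\bigr)=\frac\tau n\cdot\frac k{k-1}\sum_\sigma P(v,\sigma|w)\,\mathbb 1\{x\ne\omega_{\sigma(i)}\}. \tag{11}$$

These probabilities sum to at most $2\tau$, and $\perp$ receives the remaining mass.

A strategy is a family of maps $f_w:\{1,\dots,k\}^n\to\{1,\dots,k\}$. Define

$$\hat f_w(i)=\frac{k\,\mathbf{Prob}\{f_w(\omega)=\omega_i\}-1}{k-1},\qquad c_v(i)=\mathbf E\bigl[\hat f_w(\sigma(i))\,\big|\,v\bigr].$$

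Let $q(v,i)=\tau P(v)/n$ and $q(\perp)=1-\tau$. By (11), the output distribution of the strategy is

$$P_f(v,i)=q(v,i)\,(1-c_v(i)).$$

Consider the independent centered random vectors $\xi_i=\frac k{k-1}(e_{\omega_i}-\frac1k\mathbf 1)$ in $\mathbf R^k$. We have

$$\hat f_w(i)=\mathbf E\,\xi_i(f_w(\omega))=\mathbf E\bigl\langle\xi_i,\ e_{f_w(\omega)}-\tfrac1k\mathbf 1\bigr\rangle .$$

The two vectors in this inner product have squared norms $k/(k-1)$ and $(k-1)/k$. Bessel's inequality therefore gives $\|\hat f_w\|\le1$, and so $\|c_v\|\le1$.

Let $\kappa(u)=(1+u)\log(1+u)-u$. This function is convex, and $0\le\kappa(u)\le u^2$ for $u\ge-1$. Writing $D(P_f\|q)=\sum_yq(y)\kappa(P_f(y)/q(y)-1)$, we find

$$D(P_f\|q)=\frac\tau n\left(\mathbf E_v\sum_i\kappa(-c_v(i))+R\right),\qquad0\le R\le\frac\tau{1-\tau}. \tag{12}$$

The term $R$ comes from $\perp$, where $|P_f(\perp)-q(\perp)|\le\tau/\sqrt n$. Formula (12) also holds for a mixture of strategies, with $c_v$ replaced by its average.

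The two factors of $\rho_k=2/\lambda^2$ have separate origins. A good labeling almost completely suppresses an output letter, and earns $\kappa(-1)=1$. Without one, only small perturbations are possible, and for these $\kappa(u)\approx u^2/2$. The central limit theorem further limits their total squared size to about $\lambda^2$.

*Lemma 4:* There is an $\varepsilon\in(0,\tau]$, depending only on $k$ and $\tau$, such that every game of value at most $\varepsilon$ gives

$$C_{\rm c}(W)\le\frac\tau n\left(\frac1{\rho_k}+O(\tau)\right).$$

*Proof:* The covariance of $\xi_i$ equals that of $\frac{\sqrt k}{k-1}(Z-\bar Z\mathbf 1)$, where $Z\sim\mathcal N(0,I_k)$ and $\bar Z$ is the average of its coordinates. The expected largest coordinate of this Gaussian vector is $\lambda$. It follows that there is a $\delta\in(0,\tau]$, independent of $n$, such that

$$\mathbf E\max_x\sum_ic(i)\xi_i(x)\le\lambda\|c\|+\tau\qquad\text{if }\|c\|\le1,\ \|c\|_\infty\le\delta. \tag{13}$$

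Indeed, otherwise there are counterexamples with $\|c\|_\infty\to0$ and $\|c\|$ convergent. Along this sequence, Lindeberg's central limit theorem applies to $\sum_ic(i)\xi_i$. The second moments are bounded, so the left side of (13) converges to $\lambda\lim\|c\|$, a contradiction.

Put $\varepsilon=\tau\delta^2$ and fix a strategy. Call $v$ *heavy* if $\|c_v\|_\infty>\delta$. Label each $v$ by an index maximizing $|c_v(i)|$. Label each $w$ at random, giving label $i$ probability at least $\hat f_w(i)^2$. This is possible because $\|\hat f_w\|\le1$. By Jensen's inequality, the expected value of this labeling is at least

$$\mathbf E\,\hat f_w(\sigma(\ell(v)))^2\ge\mathbf E_v\|c_v\|_\infty^2 .$$

Hence heavy vertices have total probability at most $\varepsilon/\delta^2=\tau$. Each has $\sum_i\kappa(-c_v(i))\le\|c_v\|^2\le1$.

If $v$ is not heavy, apply (13) to the permuted copies of $c_v$:

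$$\|c_v\|^2=\mathbf E\Bigl[\sum_ic_v(i)\hat f_w(\sigma(i))\,\Big|\,v\Bigr]\le\lambda\|c_v\|+\tau .$$

Thus $\|c_v\|^2\le\lambda^2+2\tau$. Since $\kappa''(u)=1/(1+u)$, we get

$$\sum_i\kappa(-c_v(i))\le\frac{\lambda^2+2\tau}{2(1-\tau)}=\frac1{\rho_k}+O(\tau).$$

Substitute these estimates into (12). The lemma follows from the usual dual bound $C_{\rm c}\le\max_fD(P_f\|q)$, applied to Shannon's channel of strategies (see [7, eq. (21)]). □

### C. The Gap of the Program

*Proof of Proposition 3(a):* By (2), the supremum is at most $\rho_k$. For the reverse inequality, we use the game of Khot and Vishnoi [19].

Let $n$ be a power of 2. Let $H\subset\{\pm1\}^n$ be the Hadamard code, a group of $n$ mutually orthogonal vectors under coordinatewise multiplication. The vertices on each side are the cosets of $H$, and the labels of a coset are its $n$ elements. Draw $\alpha\in\{\pm1\}^n$ uniformly. Independently draw $\gamma\in\{\pm1\}^n$ with i.i.d. coordinates of mean $\theta=1-\tau$. Put $v=\alpha H$, $w=\alpha\gamma H$, and $\sigma(i)=i\gamma$.

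A labeling selects two sets $B,B'\subset\{\pm1\}^n$ of density $1/n$. By two-function hypercontractivity [22, Ch. 10], its value is

$$n\,\mathbf{Prob}\{\alpha\in B,\ \alpha\gamma\in B'\}\le n^{1-2/(1+\theta)} .$$

This tends to zero, so Lemma 4 applies for large $n$.

For $i\in\{\pm1\}^n$, let $u_i=n^{-3/2}\,i\otimes i$. Within a coset, these vectors are orthogonal and have squared norm $1/n$. Their sum is the unit vector $u_0=I/\sqrt n$, the same for every coset. Also $\mathbf E\langle u_i,u_{i\gamma}\rangle\ge\theta^2/n$. A feasible point of the causal program is

$$\psi_{(w,\omega),x}=\sum_{j\in w:\ \omega_j=x}u_j,\qquad\phi_{(v,i)}=\frac{u_0-u_i}{\sqrt{1-1/n}},\qquad\phi_\perp=u_0 .$$

Replacing every $\phi_y$ by $u_0$ would give objective value 1. Moreover, for $j\in w$,

$$\frac k{k-1}\,\mathbf E_\omega\sum_{x\ne\omega_j}\psi_{(w,\omega),x}=u_0-u_j .$$

Therefore

$$\begin{aligned}
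\Theta_{\rm c}(W)-1&\ge\frac\tau n\,\mathbf E\sum_{i\in v}\langle u_0-u_{i\gamma},\ \phi_{(v,i)}-u_0\rangle\\
&\ge\tau\left(\frac{1-(2-\theta^2)/n}{\sqrt{1-1/n}}-1+\frac1n\right)
=\frac\tau n\left(\theta^2-\frac12+O(1/n)\right).
\end{aligned}$$

Assigning $u_0$ to the erasure symbol shows that $\Theta_{\rm c}(W_\zeta)-1$ is at least $\zeta$ times the last expression. The same holds for $\Theta_{\rm nc}(W_\zeta)-1$, since $\Theta_{\rm nc}\ge\Theta_{\rm c}$. By Lemmas 3 and 4, both capacities of $W_\zeta$ are at most $\zeta\frac\tau n(1/\rho_k+O(\tau))$ for small $\zeta$. Let $\zeta\to0$, then $n\to\infty$, and then $\tau\to0$. The resulting lower bound on $2\log\Theta/C$ tends to $\rho_k$. □

### D. Hardness of Approximation

*Proof of Proposition 3(b):* Take $\varepsilon$ from Lemma 4. Start with a game whose value is either at least $1-\varepsilon$ or at most $\varepsilon$. Replace its label set by $J=\lceil1/\tau\rceil$ disjoint copies, with each permutation acting in the same way on every copy. This does not change the value. Let $n$ be the new number of labels, and form the channel (11). Since $k$ and $n$ are constants, the construction takes polynomial time.

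If the value is at most $\varepsilon$, Lemma 4 applies. Suppose the value is at least $1-\varepsilon$. Placing a good labeling in each copy gives labelings $\ell_1,\dots,\ell_J$. Define strategies

$$f^j_w(\omega)=\omega_{\ell_j(w)},$$

with output distributions $P_j$ and coefficients $c_v^j$. Then $\hat f_w^j$ is the indicator of $\ell_j(w)$, so $\mathbf E_v\,c_v^j(\ell_j(v))\ge1-\varepsilon\ge1-\tau$. By (12) and Jensen's inequality,

$$D(P_j\|q)\ge\frac\tau n\,\kappa(\tau-1).$$

The vectors $c_v^1,\dots,c_v^J$ have disjoint supports, so their average has squared norm at most $1/J\le\tau$. By (12), the average $\bar P$ of the $P_j$ satisfies $D(\bar P\|q)=\frac\tau nO(\tau)$. Using the $J$ strategies with equal probability gives

$$C_{\rm c}(W)\ge\frac1J\sum_jD(P_j\|q)-D(\bar P\|q)\ge\frac\tau n\bigl(\kappa(\tau-1)-O(\tau)\bigr).$$

As $\tau\to0$, the ratio of this bound to that of Lemma 4 tends to $\rho_k$. For small enough $\tau$, an approximation within a factor $r<\rho_k$ therefore separates the two cases. Lemma 3 transfers the conclusion to $C_{\rm nc}$. □

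Part (c) uses the following form of the general hardness theorem of Briët, Regev, and Saket [3, Sec. 3]. Let $0<\tau_0<1$. Suppose that for each $n$ there is a linear map $F_n$, from Euclidean $\mathbf R^n$ into a finite-dimensional normed space $\mathcal B_n$, with these properties.

- The map $F_n$ has norm at most 1, and $\|F_ne_i\|_{\mathcal B_n}=1$ for all $i$.
- For each $\varepsilon>0$ there is a $\delta>0$, independent of $n$, such that $\|F_nc\|_{\mathcal B_n}\le\tau_0+\varepsilon$ whenever $\|c\|=1$ and $\|c\|_4\le\delta$.

Then for each $r<1/\tau_0$ there is an $n$ for which it is NP-hard to approximate, within a factor $r$, the norm of an explicitly given operator $F:L_2\to L_1(\mathcal B_n)$. The function spaces here are over finite probability spaces with uniform measure.

*Proof of Proposition 3(c):* Let $\chi_1,\dots,\chi_n$ be independent and uniform on $\{\pm e_1,\dots,\pm e_l\}$. Define $F_nc=\sum_ic(i)\chi_i$, with values in $\mathcal B_n=L_1(\ell_\infty^l)$. The first property holds because $\|\chi_i\|_\infty=1$ and $\mathbf E\|F_nc\|^2=\|c\|^2$. The central limit argument for (13) gives the second, with $\tau_0=\nu_k^{-1/2}$.

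The resulting operator $F$ maps a $d$-dimensional $L_2$ space into $L_1(\ell_\infty^l)$. It is therefore described by a distribution $p$ and vectors $v_{s1},\dots,v_{sl}\in L_2$, with

$$\|F\|=\max_{\|h\|_{L_2}=1}\sum_sp_s\max_{j\le l}|\langle v_{sj},h\rangle_{L_2}| .$$

Extend each list to $k$ vectors $v_{sx}$ by adding their negatives, and repeating one vector if $k$ is odd. Exchanging the maxima gives

$$\|F\|=\max_f\|v_f\|_{L_2},\qquad v_f=\sum_sp_sv_{s,f(s)} .$$

Scale $F$ so that all coordinates of all $v_{sx}$ have absolute value at most $\tau$. Define a channel with $2d$ outputs by

$$W((i,\pm)|x,s)=\frac{1\pm v_{sx}(i)}{2d}.$$

For the uniform output distribution $q$, we have $D(P_f\|q)=(\frac12+O(\tau))\|v_f\|_{L_2}^2$. Every strategy has an opposite strategy with the same divergence, and their output distributions average to $q$. Hence

$$C_{\rm c}=\max_fD(P_f\|q)=\left(\tfrac12+O(\tau)\right)\|F\|^2 .$$

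For small $\tau$, approximating $C_{\rm c}$ within a constant factor below $\nu_k$ thus approximates $\|F\|$ within a constant factor below $1/\tau_0$. Lemma 3 again gives the noncausal case. □

## V. Conclusion

The capacity of a finite channel with state information at the encoder admits a semidefinite converse of polynomial size. A dirty paper scheme built from the same program achieves a fraction $1/\rho_k$ of that converse. This fraction is exact for the program, and under the Unique Games Conjecture it is the threshold for polynomial-time approximation.

Two cases remain outside these results. Our selection rule can change the input distribution, so it does not preserve an input cost constraint. We also do not know whether rate distortion with state information has a comparable guarantee.

## Appendix
## Proof of Lemma 1

Let $h(z)=\Phi'(z)/(1-\Phi(z))$ be the Gaussian hazard rate. It satisfies $h'=h(h-z)$. Sampford [23] proved that $0<h'<1$ and $h''>0$ on the real line.

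With $y=-\log(1-\Phi(z))$, we have $g(y)=h(z)$ and $dy/dz=h$. Put $G=g^2$. Then

$$G'(y)=2h'(z),\qquad g''=\frac{h'(z)-1}{h(z)}=g'-\frac1g. \tag{14}$$

Thus $g$ is increasing, concave, and unbounded. Also $G$ is convex, and $0\le G(y)\le2y$. It follows that $\mu$ is finite, continuous, strictly increasing, and unbounded, with $\mu(0)=0$.

We claim that $\sqrt y\,g(y)$ is convex. Define

$$\alpha=\frac{yg'}g,\qquad P=\frac{yg'+y^2g''}g .$$

Since $(\sqrt y\,g)''=y^{-3/2}g\,(P-\frac14)$, the claim is that $P\ge\frac14$.

Concavity of $g$ and convexity of $G$, together with $g(0)=0$, give $\frac12\le\alpha\le1$. Convexity of $G$ also gives $gg''\ge-(g')^2$. Hence

$$P\ge\alpha-\alpha^2\ge0. \tag{15}$$

By (14), $P=(1+y)\alpha-y^2/G$. Differentiate, using $y\alpha'=P-\alpha^2$ and $yG'=2\alpha G$, to obtain

$$yP'=(3+y-2\alpha)P+\alpha^2-2\alpha+y(\alpha^2-\alpha).$$

Put $\delta=\alpha-\frac12\in[0,\frac12]$. The coefficient of $P$ is positive. So at any point where $P\le\frac14$,

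$$yP'\le(1+y)\delta^2-\tfrac32\delta-\tfrac14. \tag{16}$$

Let $L=2y-G\ge0$. Since $\alpha=yh'(z)/G\le y/G$, we have $\delta\le L/(2G)$. Together with $\delta\le\frac12$, this gives

$$(1+y)\delta^2=\delta^2+\tfrac12G\delta^2+\tfrac12L\delta^2\le\tfrac12\delta+\tfrac12L\delta .$$

The right side of (16) is therefore at most $\frac12\delta(L-2)-\frac14$. If $L\le2$, this is at most $-\frac14$.

Suppose $L>2$. Then $y>1$, so $z>0$, and

$$G-z^2\ge h(h-z)=h'(z)\ge h'(0)=\frac2\pi .$$

The definition of $h$ gives $2y=z^2+\log(2\pi G)$. Hence $L\le\log(2\pi G)-2/\pi\le\log(4G)$, and

$$\tfrac12\delta(L-2)\le\frac{L(L-2)}{4G}\le L(L-2)e^{-L}\le(2+2\sqrt2)\,e^{-2-\sqrt2}<\tfrac16 .$$

In both cases, $yP'\le-\frac1{12}$ wherever $P\le\frac14$. If $P$ were at most $\frac14$ at some point, it would remain so afterward and would tend to $-\infty$. This contradicts (15), and the claim follows.

Finally,

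$$\sqrt b\,\mu(b)=\mathbf E\bigl[T^{-1/2}\sqrt{bT}\,g(bT)\bigr]$$

is nonnegative and convex in $b$. The function $(t,b)\mapsto t^2/b$ is jointly convex for $b>0$ and nondecreasing in $t\ge0$. Therefore $\mu(b)^2=(\sqrt b\,\mu(b))^2/b$ is convex on $(0,\infty)$, and by continuity on $[0,\infty)$. □
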